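\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\opt}{\mathit{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\title{Envy-Free and Truthful Makespan Approximation on Related Machines with Discrete Speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider makespan minimization on $m$ related machines with private speeds. We ask how much of the conflict between truthfulness and envy-freeness remains when the possible speeds form a public discrete set. We show that
\begin{enumerate}
\item If distinct possible speeds differ by a factor of at least $1+\gamma$, where $0<\gamma\le1$, there is a deterministic, truthful, envy-free, individually rational, and anonymous $O(\gamma^{-3}\log m)$-approximation for arbitrary indivisible jobs. To our knowledge, the best previous ratio was the ratio $m$ of VCG, even for powers of two.
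\item If the possible speeds are the powers of a fixed $\rho>1$, every truthful, envy-free, and individually rational mechanism has ratio $\Omega(\log m)$, even if it is randomized or not anonymous. So the optimal ratio for these speeds is $\Theta(\log m)$.
\item For arbitrary positive speeds and $0<\eps\le1/4$, there is a deterministic, truthful, individually rational, and anonymous $O(\eps^{-3}\log m)$-approximation in which one machine envies another by at most $3\eps$ times its own cost for the difference of their workloads. For fixed $\eps$, the order $\log m$ is again optimal.
\end{enumerate}
\end{abstract}

\section{Introduction}
A scheduler has to assign indivisible jobs of public lengths $l_j$ to $m$ machines and wants to finish them as early as possible. Machine $i$ needs time $t_i$ for each unit of length. As in~\cite{fw}, we call $t_i$ its \emph{speed}, so a smaller number means a faster machine. Only machine $i$ knows $t_i$. A mechanism collects bids, assigns the jobs, and makes payments. Each machine wants to maximize its payment minus its running time. We would like the mechanism to have four properties.
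\begin{description}
\item[Individually rational] A machine that bids its speed does not lose money.
\item[Truthful] No machine gains from a false bid.
\item[Envy-free] No machine prefers the jobs and payment of another machine to its own.
\item[Anonymous] The names of the machines matter only for breaking ties.
\end{description}

Truthfulness and envy-freeness are each compatible with a PTAS~\cite{ck,mu}. Fleischer and Wang~\cite{fw} showed that a deterministic mechanism with all four properties has ratio at least $2-1/m$, and that standard monotone algorithms admit no suitable payments. The VCG mechanism has all four properties~\cite{cap}, but it uses only the fastest machine, and its ratio is $m$. We know of no published mechanism with these properties and ratio $o(m)$.

In that model every positive number is a possible speed. Yet speeds often come in grades, and many monotone algorithms begin by rounding them to powers of a constant~\cite{aas,ck,kov}. Rounding the bids does not remove envy, because a machine evaluates the outcome at its true speed. We ask what happens when the \emph{true} speeds are discrete. We assume no upper or lower bound on them, so individual rationality cannot be bought with a large flat fee.

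\paragraph{Our Results.} We show that
\begin{enumerate}
\item For arbitrary positive speeds and $0<\eps\le1/4$, there is a deterministic, truthful, individually rational, and anonymous $O(\eps^{-3}\log m)$-approximation that is $3\eps$-envy-free in the sense of Section~\ref{sec:pre}. Moreover, a machine has no envy at all unless its own speed lies in a public set that takes up an $O(\eps)$ fraction of the logarithmic scale. (Section~\ref{sec:mech}).
\item If distinct possible speeds differ by a factor of at least $1+\gamma$, where $0<\gamma\le1$, this exceptional set can be placed between them. All four properties then hold exactly, with ratio $O(\gamma^{-3}\log m)$. (Section~\ref{sec:disc}).
\item If the possible speeds are the powers of a fixed $\rho>1$, every truthful, individually rational, and envy-free mechanism has ratio $\Omega(\log m)$. The bound also holds for randomized mechanisms, and for $\eps$-envy-freeness with any fixed $\eps$. So both upper bounds have the optimal dependence on $m$. (Section~\ref{sec:lb}).
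\end{enumerate}
We have not optimized constants, and the improvement over VCG is asymptotic. We do not determine the optimal dependence on $\eps$ or $\gamma$. Appendix~\ref{app} shows that some dependence on $\eps$ is necessary.

\paragraph{Related Work.}
Archer and Tardos~\cite{at} characterize truthful mechanisms for related machines. Christodoulou and Kov\'acs~\cite{ck} and Epstein, Levin, and van Stee~\cite{els} give deterministic truthful approximation schemes. Speeds that are powers of a constant are studied, for truthfulness alone, by Auletta et al.~\cite{adpp} and Kov\'acs~\cite{kov}. Fair scheduling with payments and public costs is studied in~\cite{efm,fgnp,mu}. Cohen et al.~\cite{inter} characterize the allocations that admit truthful and envy-free payments by a negative-cycle condition, and consider additive relaxations of both properties.

The closest work is~\cite{fw}. Our lower bound starts from its idea of bounding a payment by changing the bids one at a time in the presence of a very fast machine. For digital goods, Goldberg and Hartline~\cite{gh} show that truthful envy-free auctions are not constant-competitive, but become so if either property may fail with small probability. Their randomly shifted rounding~\cite{cons} is the model for Corollary~\ref{cor:shift}. Our algorithm orders its assignments as divisor methods of apportionment do~\cite{by}. Its analysis uses the standard decomposition of a position environment into multi-unit environments; see, e.g.,~\cite{dhy}.

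\section{Preliminaries}\label{sec:pre}
There are $m\ge2$ machines and $n$ jobs of total length $L$. Speeds and bids belong to a public \emph{domain} $D\subseteq(0,\infty)$. On bid vector $b$, a mechanism $(w,p)$ gives machine $i$ jobs of total length $w_i(b)$, its \emph{workload}, and pays it $p_i(b)$. Every job is assigned exactly once. We write $u_i(b)=p_i(b)-b_iw_i(b)$ and $x^+=\max\{x,0\}$.

The mechanism is \emph{individually rational} if $u_i(b)\ge0$ for all $i$ and $b$. It is \emph{truthful} if, for all $i$, $b_{-i}$ and $x,x'\in D$,
\begin{equation}\label{eq:ic}
u_i(x,b_{-i})\ge u_i(x',b_{-i})+(x'-x)\,w_i(x',b_{-i}).
\end{equation}
It is \emph{anonymous} if the workload and payment of a machine whose bid is not tied depend only on that bid and the multiset of the other bids. It is \emph{$c$-approximate} if $\max_i b_iw_i(b)\le c\cdot\opt(b)$ for all $b$, where $\opt(b)$ is the optimal makespan for speeds $b$.

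The \emph{envy} of machine $i$ for machine $k$ is
\begin{equation}\label{eq:envy}
e_{ik}=(p_k-b_iw_k)-(p_i-b_iw_i)=u_k-u_i+(b_k-b_i)w_k .
\end{equation}
The mechanism is \emph{envy-free} if $e_{ik}\le0$ for all $i,k,b$. It is \emph{$\eps$-envy-free} if $e_{ik}\le\eps\, b_i|w_i-w_k|$ for all $i,k,b$. In other words, each instance of envy disappears if the envious machine evaluates the two outcomes at a suitable speed in $[(1-\eps)b_i,(1+\eps)b_i]$. In particular, equal workloads receive exactly equal payments.

Our lower bounds allow randomized mechanisms. There $w$ and $p$ denote expectations, and the approximation ratio refers to the expected makespan.

\begin{lemma}[\cite{at}]\label{lem:at}
Let $D=(0,\infty)$. Suppose that each function $x\mapsto w_i(x,b_{-i})$ is nonincreasing and has a finite integral. Then the payments
\begin{equation}\label{eq:pay}
p_i(b)=b_iw_i(b)+\int_{b_i}^\infty w_i(x,b_{-i})\,dx
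\end{equation}
make the mechanism truthful and individually rational.
\end{lemma}

\subsubsection*{Classes and safe bids}
A \emph{ladder} is a sequence of positive numbers $(\beta_q)_{q\in\mathbb Z}$ with $2\le\beta_{q+1}/\beta_q\le4$. The intervals $(\beta_q,\beta_{q+1}]$ are its \emph{classes}. A bid $x$ in class $(\beta,\tau]$ has \emph{rate} $r(x)=1/\tau$. It is \emph{$\eps$-safe} if
$$(1+\eps)\beta\le x\le(1-\eps)\tau .$$
A class is \emph{occupied} if it contains a bid.

\section{A Mechanism with Logarithmic Ratio}\label{sec:mech}
In this section the domain is $(0,\infty)$.

\begin{theorem}\label{thm:main}
For every ladder and every $0<\eps\le1/4$, there is a deterministic, truthful, individually rational, anonymous, and $O(\eps^{-3}\log m)$-approximate mechanism that is $3\eps$-envy-free, and in which a machine with an $\eps$-safe bid envies no machine, whatever the other bids are.
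\end{theorem}

Under~(\ref{eq:pay}), the utility of a machine is the area under its workload curve to the right of its bid. Envy arises because two machines face different competitors, and hence different curves. We make these curves agree beyond the larger bid when the two machines are in the same class. Between classes the workload jumps, and the jump times the width of the safety margin gives room for a small disagreement.

To keep the disagreement small, we put a \emph{pool} of jobs aside for the fastest class. The pool absorbs most of the effect of changing a single bid. The exception is a machine that is alone in the fastest class, since its bid sets the scale of the pool. We offset its advantage by making it share the pool if it moves into the class of its nearest competitor.

We use the parameters
$$\Lambda=\lceil\log_2(2m)\rceil,\qquad M=\lceil40/\eps\rceil,\qquad K=\lceil10^4\Lambda/\eps^2\rceil,\qquad\delta=3/K,$$
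and the function $d(z)=\min\{1/2,\ \eps^2/(2z^2)\}$ for $z>0$. Given $b$, let $r_i=r(b_i)$ and $\sigma=\max_ir_i$. For $\mu\ge0$ define
$$y_i(\mu)=(\mu r_i-M)^+,\qquad R(\mu)=\sum_{i:\ \mu r_i>M}r_i,\qquad B(\mu)=\int_0^\mu(K\sigma-R(\nu))^+\,d\nu .$$
The mechanism is Algorithm~\ref{alg} with the payments~(\ref{eq:pay}). Given the class of each bid, the algorithm runs in polynomial time.

\begin{algorithm}[ht]
\caption{The Pool Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE While two jobs each have length at most $L/(2m)$, merge them. Index the resulting $n\le2m$ jobs so that $l_1\ge\dots\ge l_n$.
\STATE Rank the machines by increasing bid, breaking ties by index.
\STATE Create a \emph{source} for each occupied class, whose function $F$ is the sum of $y_i$ over the machines of the class. Create one more source, the \emph{pool}, with $F=B$.
\STATE For each positive integer $q$ attained by its function $F$, a source issues a \emph{token} of value $\min\{\mu:F(\mu)=q\}$. Order the tokens by increasing value, breaking ties in favor of the pool and then of faster classes. Give job $j$ to the source of the $j$th token.
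\STATE Each class deals its jobs, in order, round robin to its machines, in order of rank.
\STATE If the first two machines are in the same class $(\beta,\tau]$ and the second bids $(1+z)\beta$, let $d=d(z)$. Otherwise let $d=0$. The $q$th job of the pool goes to the second machine if $\lfloor dq\rfloor>\lfloor d(q-1)\rfloor$, and to the first machine otherwise.
\end{algorithmic}
\end{algorithm}

\subsubsection*{Reduction to unit jobs}
The recipient of job $j$ does not depend on the job lengths. Let $w_i^{(j)}(b)$ be the number of jobs among the first $j$ that go to machine $i$. With $l_{n+1}=0$, we have
\begin{equation}\label{eq:abel}
w_i(b)=\sum_{j=1}^n(l_j-l_{j+1})\,w_i^{(j)}(b).
\end{equation}
The coefficients are nonnegative and independent of the bids. So we first study one term. \emph{Until the end of Claim~\ref{cl:leader}, we fix $j\le2m$ and consider $j$ unit jobs.}

The \emph{level} $\lambda$ of $b$ is the value of the $j$th token. The \emph{base load} $a_i$ is the number of jobs that machine $i$ receives from its class, and $\Pi$ is the number of pool jobs. The second machine receives $\lfloor d\Pi\rfloor\le\Pi/2$ pool jobs and the first receives the rest. The level and the number of jobs of each source depend only on the \emph{class counts}, that is, on how many bids lie in each class. Let
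$$\Phi(\mu)=B(\mu)+\sum_iy_i(\mu)=\int_0^\mu\max\{K\sigma,R(\nu)\}\,d\nu .$$

For $\mu\le M/\sigma$ every $y_i$ vanishes and $B(\mu)=K\sigma\mu$. So the first $KM$ tokens belong to the pool. Hence, for every bid vector, all base loads are zero if $j\le KM$, while $\lambda\sigma>M$ and $\Pi\ge KM$ if $j>KM$.

\begin{lemma}\label{lem:level}
For every bid vector $b$:
\begin{enumerate}[(a)]
\item $|a_i-y_i(\lambda)|\le1$, with $a_i=0$ if $\lambda r_i\le M$. In particular $a_i\le\lambda r_i$. Also $B(\lambda)-1\le\Pi\le B(\lambda)$.
\item $j\le\Phi(\lambda)\le j+\lambda\sigma/M$, and $\lambda\sigma\le m$.
\item If $b'$ differs from $b$ in one bid and has the same maximum rate $\sigma$, its level $\lambda'$ satisfies $|\lambda'-\lambda|\le\delta\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first $j$ tokens include all tokens of value below $\lambda$ and none of value above $\lambda$. So a source receives between $F(\lambda)-1$ and $F(\lambda)$ jobs. If a class of $N$ machines receives $Q$ jobs, each of its machines receives between $(Q-N+1)/N$ and $(Q+N-1)/N$. Since $F=Ny_i$ for the class of $i$, the statement follows.

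(b) The source of the $j$th token receives exactly $F(\lambda)>0$ jobs. Thus $0\le\Phi(\lambda)-j\le s$, where $s$ is the number of occupied classes of rate greater than $M/\lambda$. If $s\ge1$, then $\lambda\sigma>2^{s-1}M\ge sM$. Finally, $K\sigma\lambda\le\Phi(\lambda)\le2m+\lambda\sigma$ gives $\lambda\sigma\le m$.

(c) We have $|R-R'|\le\sigma$, so $|\Phi(\mu)-\Phi'(\mu)|\le\sigma\mu$, where primes refer to $b'$. If $\lambda\le\lambda'$, then by (b),
$$K\sigma(\lambda'-\lambda)\le\Phi'(\lambda')-\Phi'(\lambda)\le(j+\sigma\lambda')-(j-\sigma\lambda)\le2\sigma\lambda'.$$
The other case is symmetric. So $|\lambda'-\lambda|\le\frac{2}{K-2}\min\{\lambda,\lambda'\}\le\delta\lambda$.
\end{proof}

The next lemma compares base loads. They may belong to different machines and different bid vectors.

\begin{lemma}\label{lem:cmp}
\begin{enumerate}[(a)]
\item Let $a$ be a base load at rate $r$ and level $\mu$. Let $a'$ be a base load at rate $r'\le r/2$ and level at most $(1+\delta)\mu$. Then $a\ge a'$. If $(1+\delta)\mu r'>M$, then $a-a'\ge\mu r/4$.
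\item Let $0<\lambda_-\le\lambda_+$, and let $I$ be an interval of bids on which $\lambda_+r(x)\le2m$. Let $\phi,\psi$ be step functions on $I$ such that $\phi(x)$ is a base load at rate at most $r(x)$ and level at most $\lambda_+$, and $\psi(x)$ is a base load at rate $r(x)$ and level at least $\lambda_-$. Then
$$\int_I(\phi-\psi)\,dx\le E(\lambda_-,\lambda_+):=\Lambda(\lambda_+-\lambda_-)+4\lambda_+/M .$$
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $(1+\delta)\mu r'\le M$, then $a'=0$. Otherwise
$$a-a'\ge\mu r-(1+\delta)\mu r'-2\ge\mu r-(1+\delta)(1+2/M)\mu r'\ge\mu r/4 .$$
(b) The function $\phi$ vanishes outside the classes $(\beta,\tau]$ with $\tau<\lambda_+/M$. At most $\Lambda$ of these classes meet $I$, because their rates lie in $(M/\lambda_+,2m/\lambda_+]$. Each contributes at most $\tau\big((\lambda_+-\lambda_-)/\tau+2\big)$, and their endpoints $\tau$ sum to at most $2\lambda_+/M$.
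\end{proof}

By the choice of parameters,
\begin{equation}\label{eq:small}
E\big((1-\delta)\lambda,(1+\delta)\lambda\big)=\Big(\frac{6\Lambda}{K}+\frac{4(1+\delta)}{M}\Big)\lambda\le\frac{\eps\lambda}{4}.
\end{equation}

Call a machine the \emph{leader} if it is alone in the fastest occupied class. Only a leader can change $\sigma$ by raising its bid.

\begin{lemma}\label{lem:leader}
Let $i$ be the leader at $b$, with workload $W$. Obtain $\tilde b$ by raising $b_i$ into a slower class that is the fastest occupied class of $\tilde b$. Use tildes for the quantities at $\tilde b$, and let $X=\tilde a_i+\tilde\Pi$. Then $X\le W$. If $j>KM$, then also:
\begin{enumerate}[(a)]
\item $W\ge KM$ and $W\ge\lambda\sigma$;
\item $0\le K\tilde\sigma(\tilde\lambda-\lambda)\le W+\tilde\lambda\tilde\sigma$;
\item if $\tilde\lambda\le9\lambda/8$, then $X\le2W/3$.
\end{enumerate}
\end{lemma}
\begin{proof}
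The leader receives the whole pool. If $j\le KM$, then $W=j\ge X$. So assume $j>KM$. Let $Q(\mu)$ be the sum of $r_k$ over the machines $k\ne i$ with $\mu r_k>M$, and let $G=B+y_i$. Since $Q$ vanishes on $[0,M/\sigma]$,
$$G(\mu)=\int_0^\mu\max\{K\sigma-Q(\nu),\ \sigma\}\,d\nu .$$
The same formula with $\tilde\sigma\le\sigma/2$ gives $\tilde G$. Hence $G$ is concave, $\tilde G\le G/2$, and $\Phi-G=\tilde\Phi-\tilde G$. By Lemma~\ref{lem:level}(a), $W\ge G(\lambda)-2$ and $X\le\tilde G(\tilde\lambda)+1$.

Part (a) follows from $W\ge\Pi\ge KM$ and $G(\lambda)\ge KM+\lambda\sigma-M$.

For (b), Lemma~\ref{lem:level}(b) gives
$$\tilde\Phi(\lambda)\le\Phi(\lambda)-G(\lambda)/2\le j+\lambda\sigma/M-\lambda\sigma/2<j\le\tilde\Phi(\tilde\lambda),$$
so $\tilde\lambda>\lambda$. Also $\tilde\Phi(\lambda)\ge\Phi(\lambda)-G(\lambda)\ge j-W-2$. Using $\tilde\lambda\tilde\sigma>M$, we get
$$K\tilde\sigma(\tilde\lambda-\lambda)\le\tilde\Phi(\tilde\lambda)-\tilde\Phi(\lambda)\le W+2+\tilde\lambda\tilde\sigma/M\le W+\tilde\lambda\tilde\sigma .$$

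For (c), concavity gives $X\le\frac12G(\frac98\lambda)+1\le\frac9{16}(W+2)+1\le2W/3$.

It remains to prove $X\le W$ when $\tilde\lambda>9\lambda/8$. If $k\ne i$ and $a_k>0$, then $\lambda r_k>M$, so $\tilde a_k\ge\lambda r_k-M+M/8-1\ge a_k$. Therefore $X=j-\sum_{k\ne i}\tilde a_k\le j-\sum_{k\ne i}a_k=W$.
\end{proof}

\begin{lemma}\label{lem:mono}
Workloads are nonincreasing in rank. Each function $x\mapsto w_i(x,b_{-i})$ is nonincreasing and vanishes for large $x$.
\end{lemma}
\begin{proof}
Base loads are ordered within a class by round robin, and between classes by Lemma~\ref{lem:cmp}(a). Pool shares are ordered because $d\le1/2$.

Suppose that $i$ raises its bid within a class. The class counts do not change and its rank does not improve, so its base load does not increase. While $i$ is first, its pool share is a constant that is at least $\Pi/2$. While it is second, its share is at most $\Pi/2$ and nonincreasing. After that its share is zero.

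Suppose that $i$ moves to the next slower class. If $i$ was the leader, its new workload is at most $X\le W$ by Lemma~\ref{lem:leader}. Otherwise it gets no pool jobs after the move, and its base load does not increase, by Lemmas~\ref{lem:level}(c) and~\ref{lem:cmp}(a). This proves monotonicity.

Once $x$ exceeds the other bids, the level stays bounded by Lemma~\ref{lem:level}(c). Since $r(x)\to0$, the workload is eventually zero.
\end{proof}

\subsubsection*{Bounding the envy}
The function $d$ was chosen for the following property.

\begin{lemma}\label{lem:pool}
Let $P\ge0$ and $h(z)=\lfloor d(z)P\rfloor$. Then $\int_0^\infty h\le\eps P$, and $\int_z^\infty h\le z\,h(z)$ for all $z\ge\eps$.
\end{lemma}
\begin{proof}
The first statement holds because $\int_0^\infty d=\eps$. On $[\eps,\infty)$ we have $h(z)=\lfloor A/z^2\rfloor$ with $A=\eps^2P/2$. Let $q=h(z)$. The case $q=0$ is trivial. Otherwise, $A<(q+1)z^2$ and $\sum_{s\le q}s^{-1/2}\le2\sqrt q-1$ give
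$$\int_z^\infty h=\sum_{s=1}^q\big(\sqrt{A/s}-z\big)\le z\big(2\sqrt{q(q+1)}-\sqrt{q+1}-q\big)\le zq,$$
because $2\sqrt{q(q+1)}\le2q+1$.
\end{proof}

Fix $b$ and two machines $i,k$, with $i$ ranked before $k$. Let
$$f(x)=w_i(x,b_{-i}),\qquad g(x)=w_k(x,b_{-k}),\qquad\Delta=\int_{b_k}^\infty(f-g)\,dx .$$
By (\ref{eq:envy}) and (\ref{eq:pay}),
\begin{equation}\label{eq:two}
e_{ki}=\Delta-\int_{b_i}^{b_k}(w_i-f)\,dx,\qquad e_{ik}=-\Delta-\int_{b_i}^{b_k}(f-w_k)\,dx .
\end{equation}
By monotonicity, $w_i-f\ge0$ on $(b_i,b_k)$. Four claims cover all cases.

\begin{claim}\label{cl:same}
If $i$ and $k$ are in the same class, then $e_{ik}\le0$ and $e_{ki}\le0$.
\end{claim}
\begin{proof}
Let $x>b_k$ differ from all bids. The vectors $(x,b_{-i})$ and $(x,b_{-k})$ have the same class counts. The bid $x$ has the same rank in both, and it is not first. Hence $f(x)=g(x)$, and $\Delta=0$.

For $b_i<x<b_k$, Lemma~\ref{lem:mono} gives $f(x)\ge w_k(x,b_{-i})$. The right side equals $w_k(b)$, since the class counts and the rank and bid of $k$ are unchanged, and $k$ is not first. Now apply~(\ref{eq:two}).
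\end{proof}

From now on, $k$ is in a slower class $(\beta,\tau]$ than $i$. Thus $1/r_i\le\beta$ and $r_k\le r_i/2$. For $x\ge b_k$, the workload $g(x)$ contains no pool jobs, and by Lemma~\ref{lem:level}(c) it is a base load at a level in $[(1-\delta)\lambda,(1+\delta)\lambda]$.

\begin{claim}\label{cl:fast}
We have $e_{ik}\le2\eps b_i(w_i-w_k)$. If $b_i\le(1-\eps)/r_i$, then $e_{ik}\le0$.
\end{claim}
\begin{proof}
Let $\bar g(x)=g(\max\{x,b_k\})$, so that $e_{ik}=\int_{b_i}^\infty(\bar g-f)$. If $j\le KM$ or $(1+\delta)\lambda r_k\le M$, then $\bar g=0$ and we are done. Assume that neither holds.

For $x\ge b_i$, the level of $(x,b_{-i})$ is at least $(1-\delta)\lambda$. If $i$ is not the leader, this is Lemma~\ref{lem:level}(c). If it is, use Lemma~\ref{lem:leader}(b) up to the second fastest occupied class of $b$, and Lemma~\ref{lem:level}(c) from there on. Lemma~\ref{lem:cmp}(b), which applies because $\lambda\sigma\le m$, and~(\ref{eq:small}) now give
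$$\int_{1/r_i}^\infty(\bar g-f)\,dx\le\eps\lambda/4 .$$
On $[b_i,1/r_i]$ the level is $\lambda$, so $f-w_k\ge\lambda r_i/4$ by Lemma~\ref{lem:cmp}(a). Hence $e_{ik}\le\frac\lambda4\big(\eps-(1-b_ir_i)\big)$. This is at most zero if $b_ir_i\le1-\eps$. Otherwise $1/r_i\le2b_i$, and $e_{ik}\le\eps\lambda/4\le\eps(w_i-w_k)/r_i\le2\eps b_i(w_i-w_k)$.
\end{proof}

\begin{claim}\label{cl:slow}
Suppose that $i$ is not the leader. Then $e_{ki}\le\eps b_k(w_i-w_k)$. If $b_k\ge(1+\eps)\beta$, then $e_{ki}\le0$.
\end{claim}
\begin{proof}
For $x>\beta$, the workload $f(x)$ is a base load at level at most $(1+\delta)\lambda$. If $(1+\delta)\lambda r_k\le M$, then $\Delta=0$ and $e_{ki}\le0$.

Otherwise, Lemma~\ref{lem:cmp}(b) and~(\ref{eq:small}) give $\Delta\le\eps\lambda/4$. By Lemma~\ref{lem:cmp}(a), both $w_i-w_k$ and $w_i-f(x)$ for $\beta<x<b_k$ are at least $\lambda r_i/4\ge\lambda/(4\beta)$. So~(\ref{eq:two}) gives $e_{ki}\le\frac\lambda4\big(\eps-(b_k-\beta)/\beta\big)$, and both statements follow.
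\end{proof}

\begin{claim}\label{cl:leader}
Suppose that $i$ is the leader. Then $e_{ki}\le3\eps b_k(w_i-w_k)$. If $b_k\ge(1+\eps)\beta$, then $e_{ki}\le0$.
\end{claim}
\begin{proof}
Obtain $\tilde b$ by raising $b_i$ into the second fastest occupied class, keeping it below all other bids. This is possible because classes are open on the left. We use the notation of Lemma~\ref{lem:leader}. Write $b_k=(1+z)\beta$, so $0<z\le3$. Let $h$ be the function of Lemma~\ref{lem:pool} for $P=\tilde\Pi$. Split $\Delta=\Delta_{\rm base}+\Delta_{\rm pool}$ according to the source of the jobs. We first show that
\begin{equation}\label{eq:share}
f(x)\le X-h(z)\quad\text{for }\beta<x<b_k,\qquad\qquad\Delta_{\rm pool}\le\beta\int_z^3h .
\end{equation}

Suppose that $(\beta,\tau]$ is the second fastest occupied class of $b$. For $x$ in this class, $(x,b_{-i})$ has the class counts of $\tilde b$, and the base load of $i$ is at most $\tilde a_i$. If $x<b_k$, the second lowest bid is at most $b_k$. So each of the first two machines gets at least $h(z)$ pool jobs, and $i$ gets at most $\tilde\Pi-h(z)$. If $x>b_k$, then $i$ is not first. It gets at most $h(x/\beta-1)$ pool jobs for $x\le\tau$, and none for $x>\tau$. This proves~(\ref{eq:share}).

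If instead $(\beta,\tau]$ is a slower class, then $\Delta_{\rm pool}=0$. On $(\beta,b_k)$ we have $f\le\tilde a_i=X-\tilde\Pi$, by Lemmas~\ref{lem:level}(c) and~\ref{lem:cmp}(a) applied at $\tilde b$. So~(\ref{eq:share}) holds again.

Next we show that
\begin{equation}\label{eq:S}
\Delta_{\rm base}\le S:=\eps\beta(W-X)+\beta h(4).
\end{equation}
This is clear if $j\le KM$, so let $j>KM$. For $x\ge b_k$, the level of $(x,b_{-i})$ is at most $(1+\delta)\tilde\lambda$, and $\tilde\lambda r(x)\le\tilde\lambda\tilde\sigma\le m$. Lemma~\ref{lem:cmp}(b) gives
$$\Delta_{\rm base}\le\Lambda(\tilde\lambda-\lambda)+\delta\Lambda(\tilde\lambda+\lambda)+4(1+\delta)\tilde\lambda/M .$$
We have $1/\tilde\sigma\le\tau\le4\beta$. We also have $\lambda\le\beta W$, since $\beta\sigma\ge1$ and $\lambda\sigma\le W$.

\emph{Case 1: $\tilde\lambda\le9\lambda/8$.} Lemma~\ref{lem:leader}(b) gives $\tilde\lambda-\lambda\le W/(K\tilde\sigma)+\tilde\lambda/K\le6\beta W/K$. With Lemma~\ref{lem:leader}(c),
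$$\Delta_{\rm base}\le\beta W\Big(\frac{13\Lambda}{K}+\frac5M\Big)\le\frac{\eps\beta W}{3}\le\eps\beta(W-X)\le S .$$

\emph{Case 2: $\tilde\lambda>9\lambda/8$.} Now $\tilde\lambda-\lambda>\tilde\lambda/9$, so Lemma~\ref{lem:leader}(b) gives $\tilde\lambda\tilde\sigma\le10W/K$. Hence $\tilde a_i\le W/2$, and
$$\Delta_{\rm base}\le2\Lambda\tilde\lambda\le80\Lambda\beta W/K\le\eps^2\beta W/125 .$$
On the other hand, $h(4)\ge\eps^2\tilde\Pi/32-1$ and $W\ge KM\ge10^4/\eps^2$. Since $W-X+\tilde\Pi=W-\tilde a_i$,
$$S\ge\frac{\eps^2\beta}{32}(W-\tilde a_i)-\beta\ge\eps^2\beta W\Big(\frac1{64}-10^{-4}\Big)\ge\Delta_{\rm base}.$$
This proves~(\ref{eq:S}).

If $z\ge\eps$, Lemma~\ref{lem:pool} gives $zh(z)-\int_z^3h\ge\int_3^4h\ge h(4)$. So by (\ref{eq:two}), (\ref{eq:share}) and~(\ref{eq:S}),
$$e_{ki}\le S+\beta\int_z^3h-z\beta\big(W-X+h(z)\big)\le0 .$$
For any $z$, Lemma~\ref{lem:pool} gives
$$e_{ki}\le\Delta\le S+\eps\beta\tilde\Pi\le\eps\beta W+\beta h(4)\le\tfrac32\eps\beta W .$$
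Finally, $w_k=0$ if $j\le KM$, and $w_k\le\lambda r_k\le\lambda\sigma/2\le W/2$ otherwise. Thus $e_{ki}\le3\eps b_k(W-w_k)$.
\end{proof}

\subsubsection*{Bounding the makespan}
We return to jobs of arbitrary lengths.

\begin{lemma}\label{lem:span}
Algorithm~\ref{alg} has makespan $O(KM+M\log m)\cdot\opt(b)$.
\end{lemma}
\begin{proof}
Merging at most doubles the optimum. To see this, leave the unmerged jobs where an optimal schedule puts them. Insert the merged jobs, each of length at most $L/m$, one at a time wherever they finish by time $2\opt(b)$. If one fitted nowhere, the total workload would already exceed $\sum_i(2\opt(b)/b_i-L/m)\ge L$, which is impossible.

Let $T$ be the optimal makespan for the merged jobs and the speeds $1/r_i$. Since $b_i\le1/r_i\le4b_i$, we have $T\le8\opt(b)$, and it suffices to bound running times at speeds $1/r_i$. Let $\lambda_j$ be the value of the $j$th token.

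\emph{Class jobs.} We claim that $l_j\le(M+3)T/\lambda_j$. Otherwise $\lambda_j>(M+3)v$, where $v=T/l_j$. A schedule of makespan $T$ puts at most $vr_i$ of the first $j$ jobs on machine $i$. If it puts at least one there, then $vr_i\ge1$, and our base load for $i$ after $j$ jobs is at least $(M+3)vr_i-M-1\ge2vr_i$. Summing over these machines gives $j\ge2j$, a contradiction.

If job $j$ is the $q$th job that $i$ receives from its class, then $q\le\lambda_jr_i$ by Lemma~\ref{lem:level}(a). So the job takes time $l_j/r_i\le(M+3)T/q$. The sum over $q\le2m$ is $O(M\log m)\cdot T$.

\emph{Pool jobs.} Let $j$ be the last pool job. Then $B(\mu)<B(\lambda_j)$ for all $\mu<\lambda_j$. Since $R$ is nondecreasing and left-continuous, $R\le K\sigma$ on $[0,\lambda_j]$. Hence $j\le\Phi(\lambda_j)=K\sigma\lambda_j$. Any set of at most $j$ machines therefore has total rate at most
$$R(\lambda_j)+jM/\lambda_j\le(M+1)K\sigma .$$
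In a schedule of makespan $T$ the first $j$ jobs occupy at most $j$ machines, so their total length is at most $(M+1)K\sigma T$. Pool jobs go only to machines of rate $\sigma$. So they take time at most $(M+1)KT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~(\ref{eq:abel}) and Lemma~\ref{lem:mono}, Lemma~\ref{lem:at} applies, so the mechanism is truthful and individually rational. Indices are used only to break ties between equal bids, and ties do not affect the integral in~(\ref{eq:pay}). So the mechanism is anonymous.

Payments and envies are linear in $w$, so they decompose as in~(\ref{eq:abel}). The same holds for $|w_i-w_k|$, because every $w^{(j)}$ is nonincreasing in rank. Hence Claims~\ref{cl:same}--\ref{cl:leader} give both statements on envy. Lemma~\ref{lem:span} gives the ratio $O(\eps^{-3}\log m)$.
\end{proof}

A random ladder makes each fixed speed safe with probability $1-O(\eps)$.

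\begin{corollary}\label{cor:shift}
For $0<\eps\le1/4$, there is a distribution over mechanisms with the properties in Theorem~\ref{thm:main} such that, for every $b$ and $i$, machine $i$ envies no machine with probability at least $1-3\eps$.
\end{corollary}
\begin{proof}
Use the ladder $\beta_q=2^{q+U}$, with $U$ uniform on $[0,1)$. A fixed bid is unsafe with probability $\log_2\frac{1+\eps}{1-\eps}\le3\eps$.
\end{proof}

\section{Exact Envy-Freeness for Discrete Speeds}\label{sec:disc}
Call a domain \emph{$\gamma$-separated} if $x'\ge(1+\gamma)x$ for all of its elements $x<x'$. Examples are the powers of $1+\gamma$ and, for a suitable $\gamma$, the floating-point numbers with a fixed mantissa length and unbounded exponent.

\begin{theorem}\label{thm:disc}
On every $\gamma$-separated domain with $0<\gamma\le1$, there is a deterministic, truthful, envy-free, individually rational, and anonymous mechanism that is $O(\gamma^{-3}\log m)$-approximate.
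\end{theorem}
\begin{proof}
Let $\eps=\gamma/5$. Call $\beta$ \emph{free} if $D$ does not meet $((1-\eps)\beta,(1+\eps)\beta)$. Every interval $[2x,4x]$ contains a free point. Indeed, if $D$ does not meet $(2x,3x)$, then $5x/2$ is free. If $t\in D\cap(2x,3x)$, then $\beta=(1+\gamma/3)t$ is free, because $t\le(1-\eps)\beta$ and $(1+\eps)\beta\le(1+\gamma)t$.

Starting from one free point, we can therefore build a ladder of free points in both directions. Every element of $D$ is $\eps$-safe for this ladder. Restrict the mechanism of Theorem~\ref{thm:main} to bids in $D$.
\end{proof}

\section{Lower Bound for Geometric Speeds}\label{sec:lb}
In this section we show that the factor $\log m$ is necessary. We assume neither determinism nor anonymity.

\begin{theorem}\label{thm:lb}
Let $\rho>1$ and $\eps\ge0$, and let the domain contain all integer powers of $\rho$. If a mechanism is truthful, individually rational, $\eps$-envy-free, and $c$-approximate, then
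$$c\ge\frac{\ln m}{12\rho^2(1+\eps)} .$$
\end{theorem}

We use $m$ unit jobs. Within time $T=2m/\sum_k(1/b_k)$ the machines can process $\sum_k\lfloor T/b_k\rfloor\ge m$ jobs. So a $c$-approximate mechanism satisfies
\begin{equation}\label{eq:apx}
w_i(b)\le\frac{2cm}{\sum_kb_i/b_k}.
\end{equation}
The first lemma adapts the payment bound of Fleischer and Wang~\cite{fw}.

\begin{lemma}\label{lem:cap}
Let $\rho>1$, and let $D$ be either the set of integer powers of $\rho$ or $(0,\infty)$. Consider a mechanism with the four properties in Theorem~\ref{thm:lb}. Fix $x_1<\dots<x_N$ in $D$, and let $x_0=0$. As $H\to\infty$ through the powers of $\rho$, for all $i$ and all $t_{-i}\in\{x_1,\dots,x_N\}^{m-1}$,
$$\sum_{q=1}^N(x_q-x_{q-1})\,w_i(Hx_q,Ht_{-i})\le(1+\eps)\,m\min_{k\ne i}t_k+o(1).$$
\end{lemma}
\begin{proof}
Let machine $i$ bid $1$. Then $\opt\le m$, so $b_kw_k\le cm$ for all $k$. If the other bids are within a factor $\kappa=\rho x_N/x_1$ of each other, then~(\ref{eq:envy}) gives, for all $k,k'\ne i$,
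$$u_{k'}-u_k\le b_kw_{k'}+\eps b_k|w_k-w_{k'}|\le(1+\eps)\kappa cm .$$
Move from $(1,t_{-i})$ to $(1,Ht_{-i})$ by multiplying the other bids by $\rho$, one at a time in cyclic order. By~(\ref{eq:ic}), the utility of the machine that moves does not increase. So each step increases $\max_{k\ne i}u_k$ by at most $(1+\eps)\kappa cm$. There are $(m-1)\log_\rho H$ steps, so at the end this maximum is $o(H)$.

At $(1,Ht_{-i})$, the envy constraint of the fastest machine other than $i$ now gives
$$u_i\le p_i\le(1+\eps)\,mH\min_{k\ne i}t_k+o(H).$$
On the other hand, sum~(\ref{eq:ic}) along the bids $1<Hx_1<\dots<Hx_N$, and use individual rationality at the last one. This gives
$$u_i\ge H\sum_{q=1}^N(x_q-x_{q-1})\,w_i(Hx_q,Ht_{-i})-m .$$
Divide by $H$.
\end{proof}

\begin{lemma}\label{lem:rec}
If $Y$ is a sum of independent random variables with values in $(0,1]$, then $\E[1/(1+Y)]\le1/\E[Y]$.
\end{lemma}
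\begin{proof}
For $s,y\in(0,1]$, convexity gives $s^y\le1-(1-s)y$. So $\E[s^Y]\le e^{-(1-s)\E[Y]}$. Integrate over $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Restrict the mechanism to the powers of $\rho$. Let $J$ be the least integer with $\rho^J-1\ge2(1+\eps)(m-1)$. Then $m\le\rho^J\le3\rho(1+\eps)(m-1)$. Let $t_1=1$, and draw $t_2,\dots,t_m$ independently with
$$\Pr[t_i=\rho^q]=\frac{\rho^q-\rho^{q-1}}{\rho^J-1},\qquad q=1,\dots,J .$$
Apply Lemma~\ref{lem:cap} to the values $1,\rho,\dots,\rho^J$. For $i\ge2$ it gives $\E[w_i(Ht)]\le(1+\eps)m/(\rho^J-1)+o(1)$. All jobs are assigned, so $\E[w_1(Ht)]\ge m/2-o(1)$.

Let $Y=\sum_{k\ge2}1/t_k$. By~(\ref{eq:apx}) and Lemma~\ref{lem:rec}, $\E[w_1(Ht)]\le2cm/\E[Y]$. Hence $c\ge\E[Y]/4$. Since $1-1/\rho\ge(\ln\rho)/\rho$,
$$\E[Y]=\frac{(m-1)J(1-1/\rho)}{\rho^J-1}\ge\frac{\ln m}{3\rho^2(1+\eps)},$$
which proves the theorem.
\end{proof}

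By Theorems~\ref{thm:disc} and~\ref{thm:lb}, the optimal ratio of a truthful, envy-free, and individually rational mechanism on the powers of a fixed $\rho>1$ is $\Theta(\log m)$. Requiring determinism and anonymity changes it by at most a constant factor.

\section{Open Questions}
We have determined the order of growth in $m$, but not the dependence on precision. For $\eps$-envy-free mechanisms on $(0,\infty)$, the coefficient of $\log m$ lies between $\Omega(\log(1/\eps))$ and $O(\eps^{-3})$. Can it be polylogarithmic in $1/\eps$? The same question can be asked of $\gamma$. A positive answer there would give a ratio polynomial in $\log m$ and the length of the mantissa.

It would also be interesting to know whether discrete speeds allow similar guarantees for other objectives, such as the $\ell_p$ norm of the running times.

\begin{thebibliography}{99}
\bibitem{aas} N. Andelman, Y. Azar, and M. Sorani. Truthful approximation mechanisms for scheduling selfish related machines. In \emph{STACS}, 2005.
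\bibitem{at} A. Archer and \'E. Tardos. Truthful mechanisms for one-parameter agents. In \emph{FOCS}, 2001.
\bibitem{adpp} V. Auletta, R. De Prisco, P. Penna, and G. Persiano. Deterministic truthful approximation mechanisms for scheduling related machines. In \emph{STACS}, 2004.
\bibitem{by} M. Balinski and H. P. Young. \emph{Fair Representation}. Yale University Press, 1982.
\bibitem{ck} G. Christodoulou and A. Kov\'acs. A deterministic truthful PTAS for scheduling related machines. arXiv:0907.3068.
\bibitem{efm} E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. Envy-free makespan approximation. arXiv:0909.1072.
\bibitem{inter} E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. On the interplay between incentive compatibility and envy freeness. arXiv:1003.5328.
\bibitem{cap} E. Cohen, M. Feldman, A. Fiat, H. Kaplan, and S. Olonetsky. Truth and envy in capacitated allocation games. arXiv:1003.5326.
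\bibitem{dhy} N. R. Devanur, J. D. Hartline, and Q. Yan. Envy freedom and prior-free mechanism design. arXiv:1212.3741.
\bibitem{els} L. Epstein, A. Levin, and R. van Stee. A unified approach to truthful scheduling on related machines. arXiv:1207.3523.
\bibitem{fgnp} M. Feldman, J. Garg, V. V. Narayan, and T. Ponitka. Proportionally fair makespan approximation. In \emph{AAAI}, 2025. arXiv:2412.08572.
\bibitem{fw} L. Fleischer and Z. Wang. Lower bound for envy-free and truthful makespan approximation on related machines. In \emph{SAGT}, 2011. arXiv:1107.2957.
\bibitem{cons} A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In \emph{SODA}, 2003.
\bibitem{gh} A. V. Goldberg and J. D. Hartline. Envy-free auctions for digital goods. In \emph{ACM EC}, 2003.
\bibitem{kov} A. Kov\'acs. Fast monotone 3-approximation algorithm for scheduling related machines. In \emph{ESA}, 2005.
\bibitem{mu} A. Mu'alem. On multi-dimensional envy-free mechanisms. In \emph{Algorithmic Decision Theory}, 2009.
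\end{thebibliography}

\appendix
\section{Dependence on the Allowed Envy}\label{app}
The following proposition shows that the coefficient of $\log m$ in Theorem~\ref{thm:main} must grow as $\eps\to0$. In particular, the exception for unsafe bids cannot be removed.

\begin{prop}
Let $s$ be an integer with $1\le s\le m/2$, and let $0\le\eps\le e^{-3s}/8$. If a mechanism on $(0,\infty)$ is truthful, individually rational, $\eps$-envy-free, and $c$-approximate, then $c\ge\frac s8\ln\frac ms$.
\end{prop}
\begin{proof}
We again use $m$ unit jobs. Let $\theta=s/m$ and $\alpha=1/(1+\theta)$. Let $N$ be a large multiple of $2m$, and let $x_q=q/N$ for $1\le q\le N$. Call a value \emph{fast} if it is at most $\theta$, and \emph{slow} otherwise. Draw $t_1,\dots,t_m$ independently, giving probability $2\alpha/N$ to each fast value and $\alpha/N$ to each slow value. Workloads are evaluated at $Ht$, and $o(1)$ refers to $H\to\infty$ through the powers of two, followed by $N\to\infty$.

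Let $\chi$ be $1$ on fast values and $2$ on slow values. Then $\chi(x_q)\Pr[t_i=x_q]=2\alpha/N$ for all $q$. So Lemma~\ref{lem:cap} gives
\begin{align*}
\E[\chi(t_i)w_i]&\le2\alpha(1+\eps)m\,\E\big[\min_{k\ne i}t_k\big]+o(1)\\
&=(1+\eps)m\,\E\big[\chi(t_i)\,\mathbf 1\{t_i\le\min_{k\ne i}t_k\}\big]+o(1).
\end{align*}
Let $Z$ be the total workload of the slow machines, and let $\pi$ be the probability that all machines are slow. Ties have probability $o(1)$, so summing over $i$ gives
$$m+\E[Z]\le(1+\eps)m(1+\pi)+o(1).$$
When all machines are slow, $Z=m$. Hence
$$\E[Z\cdot\mathbf 1\{\text{some machine is fast}\}]\le2\eps m+o(1).$$

Let $\mathcal A$ be the event that exactly one machine is fast and that its value lies in $(\theta/2,\theta]$. Since $\theta\le1/2$,
$$\Pr[\mathcal A]=m\alpha\theta\Big(\frac{1-\theta}{1+\theta}\Big)^{m-1}\ge\frac23e^{-3s}.$$
So $\E[Z\mid\mathcal A]\le3m/8+o(1)$. For large $N$ and $H$, the expected workload of the fast machine given $\mathcal A$ is therefore at least $m/2$.

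Given $\mathcal A$ and the identity of the fast machine, the other values are independent and uniform on the slow values. Let $Y$ be the sum of $\theta/t_k$ over these machines. Then
$$\E[Y\mid\mathcal A]=\frac{(m-1)\theta\ln(1/\theta)}{1-\theta}+o(1)\ge s\ln\frac ms-o(1).$$
By~(\ref{eq:apx}), the fast machine has workload at most $4cm/(1+Y)$. Lemma~\ref{lem:rec} now gives $m/2\le4cm/\E[Y\mid\mathcal A]$, and the proposition follows.
\end{proof}

\end{document}
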